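# Half-space mass clustering: non-convergence and PSPACE-completeness on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract** K-mass, proposed by Chen, Ting, Washio and Haffari, is a version of K-means in which each point joins the group that gives it the largest normalised half-space mass. Its authors left open whether it always converges. We show that it need not, even in one dimension. With exactly evaluated masses and the published subsample size, region sizes and stopping thresholds, it cycles forever on eleven points. More generally, for every fixed subsample size $\psi\ge3$ and region size $\lambda>1$, exact K-mass on the line simulates any fixed one-dimensional cellular automaton, using a constant number of points and groups per cell. Hence, when the number of groups may grow and the algorithm runs until no label changes, it can take $2^{\Omega(n)}$ iterations or enter a cycle of length $2^{\Omega(n)}$. For rational $\lambda$, deciding whether it stops is PSPACE-complete. The exponential running time survives small perturbations of the data and, with high probability, estimation of the masses from $O(n)$ random half-spaces. The simulation also works without normalisation when $\psi\ge4$ and $\lambda\ge3/2$, and with Mahalanobis depth in place of half-space mass.

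**Keywords** Half-space mass · Data depth · Clustering · Convergence · Lower bounds

## 1 Introduction

> "In practice the number of iterations is much less than the number of samples." - Duda et al. (2000) on K-means, as quoted by Vattani (2011)

Half-space mass (Chen et al. 2015) measures how central a point is by the expected mass of a random half-space containing it. Its authors use it to build K-mass, a clustering algorithm which alternates between modelling each group and reassigning each point. Every model adapts to the scale of its own group, and in their experiments K-mass separates clusters that K-means does not.

K-means has a guarantee that K-mass lacks: it decreases an objective, so it stops. It can need exponentially many iterations in the plane (Vattani 2011), and predicting its output in unrestricted dimension is PSPACE-complete (Roughgarden and Wang 2016). It is fast, however, on one-dimensional data of polynomial spread (Har-Peled and Sadri 2005) and on randomly perturbed data (Arthur et al. 2011). Chen et al. (2015, Sect. 8) leave the convergence of K-mass open, and we know of no later resolution.

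We show that none of these guarantees of K-means extends to K-mass. On the real line, K-mass with exactly evaluated masses has four properties:

(i) It cycles forever on an explicit dataset of eleven points, with two groups and the published parameters.

(ii) It simulates any fixed one-dimensional cellular automaton, and stops exactly when the automaton halts.

(iii) It has exponentially long runs and cycles, and its stopping problem is PSPACE-complete.

(iv) The long runs persist when the data are slightly perturbed, or when the masses are estimated from linearly many half-spaces.

Properties (ii)–(iv) hold for every fixed $\psi\ge3$ and $\lambda>1$, with $\lambda$ rational for membership in PSPACE. They use a number of groups proportional to the number of points, and a stopping threshold equal or close to 1. All runs start from the algorithm's own initialisation.

The simulation rests on one observation. Add a point at the left edge of a group and record how the score at its right edge changes, then exchange left and right. In K-means both changes are negative. In K-mass they can have opposite signs. We prove that a row of such groups can keep time and compute. The same effect occurs for two other scale-invariant scores.

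Section 2 gives the definitions. Section 3 states the results and Sect. 4 proves them. Section 5 relates them to earlier work, Sect. 6 discusses their scope, and Sect. 7 concludes.

## 2 K-mass on the line

### 2.1 Definitions

Table 1 lists the main symbols.

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $D$, $n$ | A dataset in $\mathbb R$ and its size |
| $G$, $K$ | A group and the number of groups |
| $S$, $\psi$ | A subsample of a group and its size |
| $\lambda$, $g$ | The region size, and $g=(\lambda-1)/2$ |
| $t$ | The number of half-spaces in an estimate |
| $p$ | The stopping threshold |

Let $S$ have range $w=\max S-\min S>0$. In one dimension, Algorithms 1 and 2 of Chen et al. (2015) draw a split uniformly from
$$R_S=[\min S-gw,\ \max S+gw]$$
and return the proportion of $S$ on the same side as the query $x$. Let $\bar x$ be the point of $R_S$ nearest to $x$. The split separates $x$ from $y\in S$ with probability $|\bar x-y|/(\lambda w)$, so the expected output is
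$$h(x|S)=1-\frac1{\psi\lambda w}\sum_{y\in S}|\bar x-y|. \tag{1}$$

**Definition 1** The half-space mass $HM(x|G)$ is the average of $h(x|S)$ over all subsamples $S$ of size $\psi$ drawn from $G$ without replacement.

Define the skew of $S$ as $\kappa(S)=(\operatorname{mean}S-\operatorname{midrange}S)/w$. Outside the subsample, (1) becomes
$$\lambda h(x|S)=\begin{cases}\frac\lambda2+\kappa(S)+\big(g-\frac{x-\max S}{w}\big)_+,&x\ge\max S,\\[3pt] \frac\lambda2-\kappa(S)+\big(g-\frac{\min S-x}{w}\big)_+,&x\le\min S.\end{cases} \tag{2}$$

### 2.2 Implementation

K-mass first cuts $D$ by hyperplanes into $K$ groups of equal size. On the line these are consecutive blocks of the sorted data, with sizes differing by at most one. Each iteration then moves all points simultaneously, sending $x$ to the group $G$ with the largest score $s(x|G)$. The algorithm stops after an iteration that leaves at least a proportion $p$ of the labels unchanged.

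The *exact* algorithm uses Definition 1. The *sampled* algorithm replaces $HM(\cdot|G)$ by the average output of $t$ independent subsamples and splits, drawn afresh in each iteration.

For definiteness, ties go to the lowest label, and a run ends if a group becomes too small to have a score. Neither event occurs in the runs we construct.

### 2.3 Parameter setting

We treat three scores, all invariant under translation and scaling of the data.

**(a)** The K-mass score $HM(x|G)/\min_{y\in D}HM(y|G)$, with fixed $\psi\ge3$ and $\lambda>1$.

**(b)** The unnormalised score $HM(x|G)$, with fixed $\psi\ge4$ and $\lambda\ge3/2$.

**(c)** The Mahalanobis depth $\big(1+(x-\operatorname{mean}G)^2/\operatorname{var}G\big)^{-1}$.

The clustering experiments of Chen et al. use (a) with $\psi=5$, $\lambda\in\{1.6,3\}$ and $p\in\{0.98,1\}$. By a *depth value* we mean a value of $HM$ or of the Mahalanobis depth.

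## 3 Properties of K-mass

### 3.1 Non-convergence

**Theorem 1** *Let $K=2$, $\psi=5$, $3/2\le\lambda\le3$ and $p>10/11$. Exact K-mass never stops on*
$$D=\{-19,-19,-19,-19,\,-1,\,0,\,1,\,19,19,19,19\}.$$
*The point $0$ changes group in every iteration, and no other point moves.*

### 3.2 Simulation of cellular automata

An *automaton* consists of an alphabet $\{1,\dots,q\}$ and a local rule. It acts on a word $\sigma=(\sigma_1,\dots,\sigma_m)$ by updating all cells at once, each from its own symbol and those of its two neighbours. A missing neighbour is read as an end marker. Write $\sigma(r)$ for the word after $r$ steps. The *halting time* $r^*\le\infty$ is the first $r$ with $\sigma_1(r)=q$.

**Theorem 2** *Fix an automaton and one of the scores (a)–(c). There are constants $n_0,C,T$, $\delta>0$ and $p_0<1$ with the following property. From any word $\sigma(0)$ of length $m\ge2$ one can compute, in polynomial time, a set of $n=4mn_0$ distinct integers in $[0,Cn]$ on which the exact algorithm, with $K=4m$ and $p_0<p\le1$, behaves as follows.*

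*(i) For every finite $r\le r^*$ and every $i$, the first $rT$ iterations change the total size of the leftmost $4i-2$ groups by $\sigma_i(r)-\sigma_i(0)$.*

*(ii) If $r^*=\infty$, it never stops. Otherwise it stops after between $r^*T$ and $r^*T+4m$ iterations.*

*(iii) The sequence of labels is unchanged if each data point is displaced by at most $1$ and each depth value is evaluated with an error of at most $\delta$.*

The proof passes through an intermediate system. A *staircase* is a bounded nondecreasing function $\mathbb R\to\mathbb Z$. Let $\alpha_k,\beta_k,\gamma_k$ be real numbers depending only on the parity of $k$. For $u\in\mathbb R^L$, put
$$(Mu)_k=\alpha_ku_{k-1}+\beta_ku_k+\gamma_ku_{k+1},\qquad u_0=u_{L+1}=0.$$
We call $M$ *opposed* if, for all $k$,
$$\beta_k>0,\qquad \gamma_k\alpha_{k+1}<0,\qquad |\gamma_k|\le|\alpha_k|. \tag{3}$$
A *network of height $W$* consists of staircases $f_1,\dots,f_L$ and a vector $u(0)\in\mathbb Z^L$, all with values in $[-W,W]$. It evolves by
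$$u_k(\tau+1)=f_k\big((Mu(\tau))_k\big). \tag{4}$$

For $L=4m-2$, let $[\sigma]\in\mathbb Z^L$ have entry $\sigma_i$ at site $4i-3$ and zeros elsewhere.

**Lemma 1** *Fix an opposed $M$ and an automaton. There are $T$ and $W$ such that, for every $m\ge2$, there are staircases $f_1,\dots,f_{4m-2}$ and a vector $c$ for which every start $u(0)=c+[\sigma(0)]$ gives a network of height $W$ with these properties:*

*(i) $u(rT)=c+[\sigma(r)]$ for all finite $r\le r^*$.*

*(ii) $u_k(\tau+1)\ne u_k(\tau)$ for all $k$ and all $\tau<r^*T$.*

*(iii) If $r^*<\infty$, then $u(r^*T+L)$ is a fixed point.*

*Moreover, $f_k$ and $c_k$ depend only on $k\bmod12$ and on which, if any, of $1,L-1,L$ equals $k$.*

**Lemma 2** *For each of the scores (a)–(c) there is an opposed $M$ with the following property. For every $W$ there are $n_0,C$ and $\delta>0$ such that every network of height $W$ is realised by a set of $n=(L+2)n_0$ distinct integers in $[0,Cn]$, with $K=L+2$.*

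*That is, the groups remain consecutive blocks $G_0,\dots,G_{L+1}$, and after $\tau$ iterations*
$$|G_0|+\dots+|G_k|=(k+1)n_0+u_k(\tau)-u_k(0),\qquad 0\le k\le L.$$
*Iteration $\tau+1$ changes exactly $\sum_k|u_k(\tau+1)-u_k(\tau)|$ labels. The run tolerates the perturbations in Theorem 2(iii). For fixed $W$, the dataset is computable in polynomial time from $u(0)$ and the values of the $f_k$ on their finitely many possible inputs.*

### 3.3 Running time and complexity

**Theorem 3** *Fix one of the scores (a)–(c), evaluated exactly, and let $p=1$.*

*(i) For infinitely many $n$, there are $n$ distinct integers in $[0,O(n)]$ and $K=\Theta(n)$ for which the algorithm stops, but only after $2^{\Omega(n)}$ iterations.*

*(ii) There are datasets of the same form on which it enters a cycle of least period $2^{\Omega(n)}$.*

*(iii) Given distinct integers and a divisor $K$ of their number, deciding whether the algorithm stops is PSPACE-complete. Here $\lambda$ is assumed rational for (a) and (b).*

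### 3.4 Persistence under sampling and noise

**Theorem 4** *(i) On the datasets of Theorems 1 and 2, with their respective half-space mass scores, the sampled algorithm agrees with the exact one for the first $R$ iterations with probability at least*
$$1-2RnKe^{-2\delta^2t},$$
*where $\delta>0$ does not depend on $n$, $t$ or $R$. In particular, there is a constant $C'$ such that, for $t\ge C'n$, the sampled algorithm takes $2^{\Omega(n)}$ iterations on the datasets of Theorem 3(i) with probability at least $1-2^{-n}$.*

*(ii) Rescale the datasets of Theorem 3(i) or (ii) to $[0,1]$ and add independent Gaussian noise of standard deviation $n^{-2}$. The exact run is unchanged with probability tending to $1$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

Here $1/4\le g\le1$. Let $A=\{-19,-19,-19,-19,-1\}$ and $B=A\cup\{0\}$. The initial partition is $(B,-A)$ or its mirror image $(A,-B)$.

The six subsamples of $B$ are $A$, the set $A'=\{-19,-19,-19,-19,0\}$, and four copies of $A''=\{-19,-19,-19,-1,0\}$. Table 2 follows from (1). Its last row averages the first three with weights $1/6,1/6,4/6$.

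**Table 2** The value of $\lambda HM$ at $19$, and the excess over that value at the other data points

| Group | Value at $19$ | $-19$ | $-1$ | $0$ | $1$ |
|---|---|---|---|---|---|
| $A$ | $g+\frac15$ | $g+\frac35$ | $g$ | $g-\frac1{18}$ | $g-\frac19$ |
| $A'$ | $g+\frac15$ | $g+\frac35$ | $g+\frac3{95}$ | $g$ | $g-\frac1{19}$ |
| $A''$ | $g+\frac{37}{95}$ | $g+\frac{21}{95}$ | $g+\frac3{95}$ | $g$ | $g-\frac1{19}$ |
| $B$ | $g+\frac{31}{95}$ | $g+\frac{33}{95}$ | $g+\frac1{38}$ | $g-\frac1{108}$ | $g-\frac{32}{513}$ |

All excesses are positive, so the minimum over $D$ occurs at $19$. Each score is therefore $1$ plus the excess divided by the value at $19$.

Consider the partition $(B,-A)$, and note that $s(x|{-A})=s(-x|A)$. The points $\pm19$ stay, because the other group gives them score $1$. The point $1$ stays, because $B$ gives it a smaller excess and has a larger denominator. The point $-1$ stays, because
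$$\Big(g+\frac1{38}\Big)\Big(g+\frac15\Big)-\Big(g-\frac19\Big)\Big(g+\frac{31}{95}\Big)=\frac{19g+71}{1710}>0.$$
The point $0$ leaves $B$, because
$$\Big(g-\frac1{18}\Big)\Big(g+\frac{31}{95}\Big)-\Big(g-\frac1{108}\Big)\Big(g+\frac15\Big)=\frac{821g-167}{10260}>0.$$
The next partition is thus $(A,-B)$, and by symmetry the one after it is $(B,-A)$. Every iteration preserves a proportion $10/11<p$ of the labels. ∎

### 4.2 Proof of Lemma 1

We first compute with staircases that may change over time. We then build a clock, use it to remove the dependence on time, and add a way to stop. No constant below depends on $m$.

**Step 1: a time-dependent program.** We construct uniformly bounded staircases $\pi_{k,\tau}$ such that
$$v(0)=[\sigma],\qquad v_k(\tau+1)=\pi_{k,\tau}\big((Mv(\tau))_k\big)$$
gives $v(\tau)=[\sigma']$ for all $\tau\ge6$, where $\sigma'$ is the successor of $\sigma$.

Once a bound on the integers $v_k(\tau)$ is fixed, all inputs $(Mv(\tau))_k$ lie in a fixed finite set. Let $\rho_\tau(z)$ count the elements of this set that are at most $z$. This staircase is injective on the possible inputs.

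For $\tau=0,1,2$, put
$$\pi_{k,\tau}=B_\tau^{\,k\bmod3}\rho_\tau,$$
where $B_\tau$ is a large integer. Three consecutive sites use three different powers of $B_\tau$, and all coefficients of $M$ are nonzero. For large $B_\tau$, the number $(Mv(\tau+1))_k$ therefore determines $(Mv(\tau))_j$ at all sites with $|j-k|\le1$.

Let $k=4i-3$ be the site of cell $i$. Then $(Mv(3))_k$ determines the initial inputs at sites $k-3$, $k$ and $k+3$, where these exist. Those inputs are nonzero multiples of $\sigma_{i-1}$, $\sigma_i$ and $\sigma_{i+1}$.

At $\tau=3$, let the cell sites apply $\rho_3$ and let all other sites output $0$. Site $k$ now holds an integer $j$ from a fixed finite interval, and $\sigma'_i=\Phi_i(j)$ for some function $\Phi_i$ from that interval to $\{1,\dots,q\}$.

The function $\Phi_i$ need not be monotone, so we obtain it as a difference. Choose an integer $B$ with $|\gamma_k|B/\beta_k\ge q+1$. At $\tau=4$, sites $k$ and $k+1$ receive $\beta_kj$ and $\alpha_{k+1}j$. Let them output
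$$v_k(5)=\Big\lceil\frac{|\gamma_k|Bj}{\beta_k}\Big\rceil+\Phi_i(j),\qquad v_{k+1}(5)=\operatorname{sign}(\alpha_{k+1})Bj,$$
and let the remaining sites output $0$. Both expressions increase with the site's input, so they extend to staircases. Since $\gamma_k\alpha_{k+1}<0$,
$$\frac{(Mv(5))_k}{\beta_k}=v_k(5)-\frac{|\gamma_k|Bj}{\beta_k}\in[\sigma_i',\sigma'_i+1).$$

For $\tau\ge5$, let each cell site map its input $z$ to $\lfloor z/\beta_k\rfloor$, truncated to $[0,q]$, and let the other sites output $0$. This produces $[\sigma']$ and then preserves it. Let $E\ge q$ bound all the $|\pi_{k,\tau}|$.

**Step 2: a clock.** We construct $T\ge6$ and integer vectors $c(\tau)$, indexed by $\tau\in\mathbb Z/T\mathbb Z$, such that
$$\big[(Mc(\tau))_k-(Mc(\tau'))_k\big]\,\big[c_k(\tau+1)-c_k(\tau'+1)\big]>0 \tag{5}$$
for all $k$ and all $\tau\ne\tau'$.

Put $\xi=-\gamma_1\alpha_2/(\beta_1\beta_2)>0$. Choose $T\ge6$ so that $\omega=2\pi/T$ satisfies $\tan^2\omega<\xi$. The polynomial $z^2-2z\cos\omega+(1+\xi)^{-1}$ then has positive roots $d_1,d_2$. The matrix
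$$\begin{pmatrix}d_1/\beta_1&0\\0&d_2/\beta_2\end{pmatrix}\begin{pmatrix}\beta_1&\gamma_1\\\alpha_2&\beta_2\end{pmatrix}$$
has trace $2\cos\omega$ and determinant $1$, so it has an eigenvector $(\zeta_1,\zeta_2)$ with eigenvalue $e^{\mathrm i\omega}$. Both coordinates are nonzero, since the eigenvalue is not real. After multiplying the eigenvector by a generic complex number, each sequence $\operatorname{Re}(\zeta_je^{\mathrm i\omega\tau})$ takes $T$ distinct values.

Call site $k$ a *driver* if $k\equiv j\pmod4$ with $j\in\{1,2\}$. Set $c^0_k(\tau)=\operatorname{Re}(\zeta_je^{\mathrm i\omega\tau})$ at drivers and $c^0_k(\tau)=0$ elsewhere. At a driver,
$$c_k^0(\tau+1)=(d_j/\beta_j)(Mc^0(\tau))_k,$$
so (5) holds there.

Every other site has exactly one neighbouring driver, because $L\equiv2\pmod4$. Its inputs $(Mc^0(\tau))_k$ are therefore distinct. Put $c^1_k(\tau+1)=(Mc^0(\tau))_k$ at these sites and $c^1_k=0$ at drivers. Then $c^0+\eta c^1$ satisfies (5) at every site when $\eta>0$ is small.

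These vectors have period four in $k$. Including the two end sites, (5) is a fixed finite system of strict homogeneous inequalities in $4T$ numbers. We may approximate those numbers by rationals and clear denominators. Finally, shift the time index so that $(Mc(\tau))_1$ is largest at $\tau=0$.

**Step 3: fixed staircases.** Let $\mu=\max_k(|\alpha_k|+\beta_k+|\gamma_k|)$. Multiply the clock by an integer so large that, at each site, its $T$ inputs are more than $2\mu E$ apart and its $T$ values are more than $2E$ apart. Define
$$f_k\big((Mc(\tau))_k+z\big)=c_k(\tau+1)+\pi_{k,\tau}(z),\qquad |z|\le\mu E,\quad 0\le\tau<T.$$
This prescribes $f_k$ on $T$ disjoint intervals, and by (5) it is nondecreasing on their union. Extend it to a staircase bounded in absolute value by $E'=E+\max_{k,\tau}|c_k(\tau)|$.

Start from $c(0)+[\sigma]$. By linearity of $M$, the state at time $0\le\tau\le T$ is $c(\tau)+v(\tau)$, and at time $T$ it is $c(0)+[\sigma']$. This proves (i) with $c=c(0)$. The spacing of the clock values proves (ii).

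**Step 4: stopping.** Choose $\Lambda>\mu E'$ and integers $H_1\ge H>E'$ such that
$$\min(|\alpha_k|,\beta_k)H\ge2\Lambda\ \text{ for all }k,\qquad \beta_1H_1-|\gamma_1|H\ge\Lambda.$$
For $k\ge2$, redefine $f_k$ to be $H$ on $[\Lambda,\infty)$ and $-H$ on $(-\infty,-\Lambda]$. Redefine $f_1$ to be $H_1$ on $[\Lambda_1,\infty)$, where
$$\Lambda_1=(Mc(0))_1+\beta_1q<\Lambda.$$
These functions are still staircases. The clock input at site $1$ is largest at phase $0$, so the changes first take effect at time $r^*T$. Thus (i) and (ii) remain true.

Suppose $r^*<\infty$. Put $\chi_1=1$ and $\chi_k=\chi_{k-1}\operatorname{sign}\alpha_k$. We claim that at time $r^*T+j$, for every $j\ge1$,
$$u_1=H_1,\qquad u_k=\chi_kH\ \ (2\le k\le\min(j,L)),\qquad |u_k|\le E'\ \ (j<k\le L).$$
This holds for $j=1$. If it holds for $j$, then:

- Site $1$ receives at least $\beta_1H_1-|\gamma_1|H\ge\Lambda$.
- A site $2\le k\le j$ has $\chi_k(Mu)_k\ge(|\alpha_k|+\beta_k-|\gamma_k|)H\ge\Lambda$, by (3).
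- Site $k=j+1$, if present, has $\chi_k(Mu)_k\ge|\alpha_k|H-\mu E'\ge\Lambda$.
- Every later site has $|(Mu)_k|\le\mu E'<\Lambda$.

The claim follows by induction and gives (iii), with $W=H_1$. The construction has period twelve in $k$, except for the end cells at sites $1$ and $L-1$ and the clock inputs at sites $1$ and $L$. ∎

### 4.3 Proof of Lemma 2

Each group will have a large body that never moves, and will exchange a bounded number of points with its neighbours.

**Step 1: the layout.** Let $a_k>0$ be rational numbers depending only on the parity of $k$, with $a_k<g$ for scores (a) and (b). Put
$$o_1=0,\qquad o_{k+1}=o_k+1+2a_k,\qquad z_0=-a_0,\qquad z_k=o_k+1+a_k\quad(k\ge1).$$
For $1\le k\le L+1$, the *body* of $G_k$ consists of two clumps. They are arithmetic progressions of step $N^{-3}$, one with $N$ points starting at $o_k$, and one with $N+Q$ points starting at $o_k+1$.

Let $V=2W$. For $1\le k\le L$, *port* $k$ consists of $2V$ points $z_k+\theta_{k,j}/N$, with $\theta_{k,1}<\dots<\theta_{k,2V}$. We represent an integer vector $u\in[-W,W]^L$ by giving the leftmost $V+u_k-u_k(0)$ points of port $k$ to $G_k$, and the rest to $G_{k+1}$.

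Give $G_1$ the $V$ further points $z_0+j/N$, and give $G_{L+1}$ the points $z_{L+1}+j/N$, for $1\le j\le V$. Finally, let $G_0$ be a translate of the initial $G_1$, placed on the left and separated from the other points by a bounded gap greater than $(g+1)(3+a_0+a_1)$.

When $u=u(0)$, every group has $n_0=2N+Q+2V$ points. The algorithm's initial partition therefore represents $u(0)$.

We choose the $a_k$ first, depending only on the score. Given $W$, we then choose $Q$, the $\theta_{k,j}$ and $N$, in that order. Error terms refer to $N\to\infty$ with the earlier choices fixed.

**Step 2: the response of one group.** Translate a group so that its clumps are at $0$ and $1$. Besides its body, it has $n^-$ points at $-a+O(1/N)$ and $n^+$ points at $1+b+O(1/N)$, where $0\le n^\pm\le2V$. Call these its outer points. For scores (a) and (b), write
$$F(x)=\lambda HM(x|G),\qquad \varepsilon=2^{1-\psi},\qquad Z(d)=\frac\lambda2+(1-\varepsilon)(g-d)_+.$$

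Consider first a subsample of the body. It lies in a single clump with probability $\varepsilon+O(1/N)$, and such subsamples have mean skew zero by symmetry. A subsample with $0<j<\psi$ points in the right clump has range $1+O(N^{-2})$ and skew $j/\psi-1/2+O(N^{-2})$. The mean skew is thus
$$\mathbb E\Big[\frac j\psi-\frac12\Big]-\frac{\Pr(j=\psi)-\Pr(j=0)}2+O(N^{-2})=\frac{Q(1-\psi\varepsilon)}{4N}+O(N^{-2}).$$
The probabilities of the values of $j$ are rational functions of $N$. By (2), the body alone therefore gives
$$Z(b)+\frac{\text{const}-(1-\varepsilon)\theta}{N}+O(N^{-2})$$
at the query $1+b+\theta/N$. Here and below, "const" does not depend on $n^\pm$, on $\theta$, or on the offsets of the outer points.

A subsample of the whole group contains a given outer point, and no other, with probability $\psi/(2N)+O(N^{-2})$. It contains two or more with probability $O(N^{-2})$. In the first case we may ignore the $O(1/N)$ offsets and treat the other $\psi-1$ points as fair independent choices of a clump. The resulting error in $F$ is $O(N^{-2})$.

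Suppose the outer point is $1+b$, and $j$ of the others are at $1$. If $j<\psi-1$, the range is $1+b$ and the skew is $1/\psi-1/2+j/(\psi(1+b))$. If $j=\psi-1$, which has probability $\varepsilon$, the range is $b$ and the skew is $1/\psi-1/2$. The mean skew is
$$\nu(b)=\frac1\psi-\frac12+\frac{(\psi-1)(1/2-\varepsilon)}{\psi(1+b)}. \tag{6}$$
By (2), the means of $\lambda h$ at $1+b$ and at $-a$ over these subsamples exceed $Z(b)$ and $Z(a)$, respectively, by
$$\begin{aligned}P(b)&=\nu(b)+\varepsilon g+(1-\varepsilon)b,\\ X(a,b)&=-\nu(b)+(1-\varepsilon)\frac{ab}{1+b}+\varepsilon\Big(g-\frac{1+a}b\Big)_+.\end{aligned} \tag{7}$$
So $P(b)$ is the response to an outer point at its own location, and $X(a,b)$ is the response at distance $a$ on the opposite side. Adding the contributions gives
$$F\Big(1+b+\frac\theta N\Big)=Z(b)+\frac{\text{const}-(1-\varepsilon)\theta+\frac\psi2\big[n^+P(b)+n^-X(b,a)\big]}{N}+O(N^{-2}). \tag{8}$$
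The mirror formula holds on the left, with another constant. Far from the group,
$$F(\pm\infty)=\frac\lambda2\pm\frac{Q(1-\psi\varepsilon)+2\psi\big[n^+\nu(b)-n^-\nu(a)\big]}{4N}+O(N^{-2}). \tag{9}$$

From (6), $\nu(0)=(1-2\varepsilon(\psi-1))/(2\psi)$. This is zero for $\psi=3$ and positive for $\psi\ge4$. Also $\nu(b)\ge\nu(0)-b/2$, so $P(b)>0$.

**Step 3: only port points can move.** At a data point outside a group's body, at distance $d$ from the unit interval between its clumps, (2) gives $F=Z(d)+O(1/N)$ uniformly in $d$.

At a point of the body we have $F\ge Z(0)-O(1/N)$. Indeed, subsamples of the body meeting both clumps contribute $\lambda/2+g+O(1/N)$ on average. For those inside one clump, condition on their minimum and maximum. The remaining points are drawn symmetrically from an arithmetic progression, so the conditional mean skew is zero. The conditional mean of $h(\cdot|S)$ is concave on $R_S$ by (1). It equals $1/2$ at and beyond both ends of $R_S$ by (2), so it is at least $1/2$ everywhere.

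For score (a) we must also locate the minimum over $D$. Since $\psi\varepsilon<1$, we can choose $Q$ so that the numerator in (9) is positive for all $0\le n^\pm\le2V$. Then $F(+\infty)>F(-\infty)$ for large $N$. By (2), $F\ge F(-\infty)$ to the left of the group and $F\ge F(+\infty)$ to its right. The remaining data points are members of the group, and there $F$ exceeds $\lambda/2$ by a fixed amount because $a_k<g$.

For $k\ge1$, the points of $G_0$ lie to the left of $R_S$ for every subsample $S$ of $G_k$. Hence
$$\min_{y\in D}F(y)=F(-\infty)\qquad\text{for }G_1,\dots,G_{L+1}. \tag{10}$$
For $G_0$ the minimum is $F(+\infty)$. All these minima equal $\lambda/2+O(1/N)$. For scores (b) and (c), take $Q=0$.

The function $Z$ is nonincreasing, and strictly decreasing on $[0,g]$. For (c), the limiting score at distance $d\ge0$ is $(1+(1+2d)^2)^{-1}$, which is strictly decreasing. Consequently, for all three scores and large $N$, a point of port $k$ prefers $G_k$ and $G_{k+1}$ to all other groups. Every point outside the ports prefers its present group. These preferences have a margin independent of $L$.

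**Step 4: the matrix is opposed.** We now show that an increasing transform $\hat s$ of the score satisfies, at $x=z_k+\theta/N$,
$$N\big[\hat s(x|G_k)-\hat s(x|G_{k+1})\big]=(Mu)_k+e_k-\ell_k\theta+O(1/N). \tag{11}$$
Here $M$ is opposed, $\ell_k>0$ depends only on the parity of $k$, and $e_k$ depends only on that parity, on $Q$ and $V$, and on $u_{k-1}(0),u_k(0),u_{k+1}(0)$. For $G_k$ we substitute
$$n^+=V+u_k-u_k(0),\qquad n^-=V-u_{k-1}+u_{k-1}(0).$$

*Score (a).* Take all $a_k$ equal to a small $a$, and let $\hat s=\log s$. Abbreviate $Z=Z(a)$, $\nu=\nu(a)$ and $X=X(a,a)$. Equations (8)–(10) give (11) with
$$\alpha_k=\frac\psi2\Big(\frac{2\nu}\lambda-\frac XZ\Big),\qquad \beta_k=\frac{\psi P(a)}Z,\qquad \gamma_k=-\frac\psi2\Big(\frac{2\nu}\lambda+\frac XZ\Big).$$
As $a\to0$, (7) gives $X=-\nu+O(a^2)$. For $\psi\ge4$, $\nu$ has a positive limit. For $\psi=3$, $\nu=-a/(6(1+a))$. In both cases $\nu\ne0$ for small $a$, and $-X/\nu\to1$.

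Since $Z(0)>\lambda/2$, we can fix $a$ so that $J=-X/(\nu Z)$ satisfies $0<J<2/\lambda$. Then
$$\alpha_k=\frac{\psi\nu}2\Big(\frac2\lambda+J\Big),\qquad \gamma_k=-\frac{\psi\nu}2\Big(\frac2\lambda-J\Big),$$
and (3) holds.

*Score (b).* Let $\hat s=F$, and let $a_k$ alternate between a small $a$ and $b=1/5<g$. Equation (8) gives (11) with
$$\beta_k=\psi P(a_k),\qquad \alpha_k=\gamma_k=-\frac\psi2X(a_k,a_{k+1}).$$
By (6), $\nu(b)<0$ exactly when $1+b>(\psi-1)(1-2\varepsilon)/(\psi-2)$. The right side is $9/8$, $7/6$ and $75/64$ for $\psi=4,5,6$, and is below $6/5$ for $\psi\ge7$. Thus $X(a,b)\ge-\nu(b)>0$. On the other hand, $X(b,a)\to-\nu(0)<0$ as $a\to0$. For small $a$, (3) holds.

*Score (c).* Let $\hat s=-|x-\operatorname{mean}G|/\sqrt{\operatorname{var}G}$. A body at $0$ and $1$ has limiting mean and standard deviation $1/2$, so port $k$ lies $A_k=1+2a_k$ standard deviations from both neighbouring means.

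In these units, adding a point at $y$ changes the mean by $y/(2N)$ and the standard deviation by $(y^2-1)/(4N)$, up to $O(N^{-2})$. It therefore changes $\hat s$ at $A>0$ by
$$\frac1{2N}\Big(y+\frac{A(y^2-1)}2\Big)+O(N^{-2}).$$
Summing over the outer points gives (11) with
$$\beta_k=\frac{A_k(A_k^2+1)}2,\qquad \alpha_k=\gamma_k=\frac12\Big(A_{k+1}-\frac{A_k(A_{k+1}^2-1)}2\Big).$$
Let $A_k$ alternate between $11/10$ and $4$. Then $\alpha_k$ alternates between $-17/8$ and $17/50$, and (3) holds.

**Step 5: placing the port points.** Let $I_k$ be the finite set of values $\alpha_ki+\beta_kj+\gamma_kl$ with integers $|i|,|j|,|l|\le W$. The function $V+f_k-u_k(0)$ is nondecreasing and takes values in $\{0,\dots,2V\}$. We can therefore choose $b_{k,1}<\dots<b_{k,2V}$ outside $I_k$ such that
$$\#\{j:b_{k,j}<z\}=V+f_k(z)-u_k(0)\qquad\text{for all }z\in I_k.$$
Set $\theta_{k,j}=(b_{k,j}+e_k)/\ell_k$. The conditions are open, so these offsets can be made rational.

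Only finitely many types of port are needed, since a type is determined by the parity of $k$, the restriction of $f_k$ to $I_k$, and three entries of $u(0)$. A single $N$ therefore makes every error in (11) less than half the least distance from a $b_{k,j}$ to $I_k$, for all networks of height $W$. We also take $N$ large enough for Step 3.

By (11), point $j$ of port $k$ now joins $G_k$ exactly when $b_{k,j}<(Mu)_k$. These are the leftmost $V+f_k((Mu)_k)-u_k(0)$ points of the port. One iteration of the algorithm thus performs one step of (4), and changes the stated number of labels.

**Step 6: tolerance and integer coordinates.** With $N$ fixed, all winning margins and all distances between data points are bounded below independently of the network. So are the denominators in score (a).

By (1), $h(x|S)$ is Lipschitz in $x$ and $S$, uniformly in $x$, when the range of $S$ is bounded below. The Mahalanobis depth has the same property when the variance is bounded below. Sufficiently small constant displacements and evaluation errors therefore preserve the order of the points and every decision of the run.

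The coordinates have a common denominator independent of the network and lie in an interval of length $O(n)$. Translate them and multiply by a large multiple of this denominator. They become integers in $[0,Cn]$, and the permitted displacement becomes at least $1$. The dataset consists of translates of finitely many fixed blocks, so it is computable in polynomial time. ∎

### 4.4 Proof of Theorem 2

Take $M$ from Lemma 2, apply Lemma 1, and realise the resulting network by Lemma 2. Then $K=L+2=4m$. Part (i) follows from Lemma 1(i) at site $k=4i-3$, and part (iii) is contained in Lemma 2.

Each of the first $r^*T$ iterations changes at least $L\ge3m$ labels. With $p_0=1-3/(4n_0)$, none of them meets the stopping condition. If $r^*<\infty$, iteration $r^*T+L+1$ would change no label, so the algorithm stops by then. This proves (ii). ∎

### 4.5 Proof of Theorem 3

A Turing machine confined to $m$ tape cells is an automaton in our sense: each cell stores its tape symbol and, if the head is present, the control state. We reserve an additional symbol $q$ for halting.

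For (i), take a machine that counts through all $m$-bit strings and then writes $q$ in its first cell. Its halting time is $2^{\Omega(m)}$, and $n=4mn_0$.

For (ii), let the counter wrap around. The network has finitely many states, so the run is eventually periodic. If $\Pi$ is a period of the run, then so is $\Pi T$. By Theorem 2(i), $\Pi$ is then an eventual period of the automaton, and hence $\Pi\ge2^m$.

For (iii), truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). Take a fixed polynomial-space machine deciding it, and pad its input with enough blank cells. Let it write $q$ in the first cell on acceptance and loop on rejection. Theorem 2 gives a polynomial-time reduction to the stopping problem.

Conversely, with $\psi$ fixed and $\lambda$ rational, an iteration can be computed exactly in polynomial time. There are at most $K^n$ labellings, so a run that stops does so within $K^n$ iterations. Simulating these with a counter takes polynomial space. ∎

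### 4.6 Proof of Theorem 4

The run in Theorem 1 depends on finitely many strict inequalities, so it too tolerates some evaluation error $\delta>0$.

Each iteration estimates $nK$ masses. Given the past, each estimate averages $t$ independent variables in $[0,1]$ with the correct mean. By the inequality of Hoeffding (1963), its error exceeds $\delta$ with probability at most $2e^{-2\delta^2t}$. A union bound over $R$ iterations gives the first claim in (i). A halting automaton has $r^*\le q^m$, so the second claim follows by taking $R=Tq^m+4m=2^{O(n)}$.

For (ii), the permitted displacement after rescaling is at least $1/(Cn)$. The probability that some point moves further is at most $2n\exp(-n^2/(2C^2))$. ∎

## 5 Relation to other clustering methods

Table 3 compares K-means with exact K-mass. The bound $O(n^3)$ is a case of the one-dimensional bound $O(n\Delta^2)$ of Har-Peled and Sadri (2005), where $\Delta$ is the ratio of the largest to the smallest distance between data points. The bound under noise is due to Arthur et al. (2011).

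**Table 3** Worst-case behaviour on the line, with $p=1$ and unrestricted $K$

| | K-means | Exact K-mass, $\psi\ge3$, rational $\lambda>1$ |
|---|---|---|
| Stopping | Always stops | PSPACE-complete to decide |
| Cycles | None | Period $2^{\Omega(n)}$ |
| Terminating runs on $n$ distinct integers in $[0,O(n)]$ | $O(n^3)$ iterations | $2^{\Omega(n)}$ iterations |
| Data in $[0,1]$ with Gaussian noise of scale $n^{-2}$ | Polynomial in expectation | $2^{\Omega(n)}$ with high probability |

The closest earlier results are the lower bounds for K-means of Arthur and Vassilvitskii (2006) and Vattani (2011), and the completeness theorem of Roughgarden and Wang (2016). The ideas of chaining small clustering gadgets and of making a clustering algorithm compute come from this work. On the line, Manthey and van Rhijn (2023) obtain exponentially long runs of the Hartigan–Wong method by choosing its sequence of improving moves. All these algorithms decrease an objective. The runs constructed here are one-dimensional, involve no choice of moves or of initial partition, and need not end.

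Networks of the form (4) are threshold networks with several output levels. Goles and Olivos (1980) showed that symmetric weights force periods of at most two, which motivates looking for responses of opposite signs. Clocks are a familiar tool in simulations by threshold networks; see Orponen (1996). Lemma 1 has to work with a matrix dictated by the clustering score, so only the thresholds can be designed. The expansion in Sect. 4.3 is an influence function calculation in the sense of Hampel (1974).

## 6 Discussion

One might blame the failure to converge on Monte Carlo error, or on the normalisation by the minimum mass. The results for exact masses and for score (b) show that removing these does not restore convergence. Score (c) shows that the difficulty can arise as soon as each group measures distance in units of its own spread.

A convergent variant is available if the groups give up their individual scales. Use one fixed collection of splits for all groups, and let $\widehat{HM}(x|G)$ be the average proportion of the whole group on the side of $x$. Assign points by the score
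$$2\widehat{HM}(x|G)-\frac1{|G|}\sum_{y\in G}\widehat{HM}(y|G).$$
This is K-means on the vectors of half-space indicators, an instance of kernel K-means (Dhillon et al. 2004), so it decreases an objective.

Our results concern the worst case and do not contradict the experiments of Chen et al. The constants in Theorem 2 are not optimised, and we do not claim that $t=2000$ or $p=0.98$ suffices for the simulation. For the sampled algorithm we prove long runs, not endless ones. We leave open whether exponentially long runs occur on the line with a fixed number of groups.

## 7 Conclusions

We have answered the convergence question for K-mass in the negative. With exact masses and the published values of $\psi$, $\lambda$ and $p$, eleven points on a line make it cycle.

For every fixed $\psi\ge3$ and rational $\lambda>1$, with $p=1$ and the number of groups part of the input, deciding whether exact K-mass stops is PSPACE-complete in one dimension. Unless P = PSPACE, no condition checkable in polynomial time can therefore characterise the datasets on which it converges. The same conclusion holds for Mahalanobis depth, and for unnormalised half-space mass when $\psi\ge4$ and $\lambda\ge3/2$.
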